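# The Price of Being Light: Tight Sample Complexity of Variance Reduction with Compressed Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction lowers the sample complexity of nonconvex stochastic optimization from $\epsilon^{-4}$ to $\epsilon^{-3}$, but it needs extra model-sized buffers. The LiMuon optimizer aims to keep the faster rate with a low-rank state, and its guarantee assumes an almost lossless compression. We show that without such an assumption, small state and the fast rate are incompatible. The obstacle is the displacement between the points at which one sample is evaluated.

For sufficiently large $m\times n$ parameters with $r=\min(m,n)$, we prove that methods with rank-$\hat r$ displacements have minimax sample complexity
$$\Theta\big(\min\{\sqrt{r/\hat r}\,\epsilon^{-3},\ \epsilon^{-4}\}\big).$$
The lower bound allows randomization, unlimited computation and any fixed number of simultaneous queries per sample. It holds even when every sample loss is smooth. The better of SGD and a simple block variant of Muon attains it. A similar lower bound holds for optimizers with $S$ bits of state, so no optimizer with $o(mn)$ bits has a better dimension-free guarantee than SGD. Finally, methods of LiMuon's form, which receive the previous iterate for free, need $\Omega(\epsilon^{-10/3})$ samples with any $o(mn)$-bit momentum compressor.

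## 1. Introduction

Optimizer state takes a large share of the memory used to train large models. Methods such as GaLore (Zhao et al., 2024), LDAdam (Robert et al., 2025) and SUMO (Refael et al., 2025) therefore keep it in low-rank form. A separate line of work saves samples. SPIDER (Fang et al., 2018) and STORM (Cutkosky & Orabona, 2019) evaluate each sample at two points, and improve the $\epsilon^{-4}$ complexity of SGD (Ghadimi & Lan, 2013) to order $\epsilon^{-3}$. Sfyraki & Wang (2025) brought this technique to the Muon optimizer (Jordan et al., 2024).

Recently, Huang et al. (2025) sought both savings at once. Their LiMuon stores a rank-$\hat r$ approximation of the STORM momentum and has an $O(\epsilon^{-3})$ guarantee. Two features of this result leave the question open. First, the relative compression error must be $O(\beta/\sqrt r)$ at every iteration, where the momentum parameter $\beta$ is of order $\epsilon^2$. Second, the method needs the previous iterate, which generally differs from the current one by a full-rank matrix and is not counted as state.

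Known lower bounds do not decide the question. Arjevani et al. (2023) proved an $\Omega(\epsilon^{-3})$ bound under mean-squared smoothness, and it does not depend on memory. Zhang & Lin (2026) and Hübler et al. (2026) proved tight bounds in Muon's geometry, without smooth samples or memory limits. The memory bounds of Marsden et al. (2022) and Menart et al. (2026) concern convex problems and superlinear memory. In the bounds of He et al. (2023) for compressed communication, compression affects the number of rounds and leaves the sample term unchanged.

We settle the question by determining how the sample complexity depends on the displacements a method can use. Our contributions are the following.

1. We prove that methods whose displacements have squared Gaussian width $s$ in dimension $d=mn$ need $\Omega(\min\{\sqrt{d/s}\,\epsilon^{-3},\epsilon^{-4}\})$ samples. This covers low-rank displacements and displacements held in a finite state.
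2. We give a block variant of variance-reduced Muon which, together with SGD, matches this bound in all parameters and without logarithmic factors.
3. We deduce that SGD is optimal among optimizers with $o(d)$ bits of state, under the very assumptions that permit variance reduction.
4. We prove an $\Omega(\epsilon^{-10/3})$ bound for a class containing LiMuon. No choice of compressor, orthogonalization or step size removes the need for its compression assumption.

**Table 1.** Samples needed to find an $\epsilon$-stationary point in high dimension. Rows with $o(d)$ bits refer to dimension-free guarantees.

| Methods | Reference | Complexity |
|---|---|---|
| SGD | Ghadimi & Lan (2013) | $O(\epsilon^{-4})$ |
| SPIDER | Fang et al. (2018) | $O(\epsilon^{-3})$ |
| LiMuon, almost lossless compression | Huang et al. (2025) | $O(\epsilon^{-3})$ |
| All methods, mean-squared smoothness | Arjevani et al. (2023) | $\Omega(\epsilon^{-3})$ |
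| Rank-$\hat r$ displacements | This paper | $\Theta(\min\{\sqrt{r/\hat r}\,\epsilon^{-3},\epsilon^{-4}\})$ |
| $S$-bit optimizers | This paper | $\Omega(\min\{\sqrt{d/S}\,\epsilon^{-3},\epsilon^{-4}\})$ |
| $o(d)$-bit optimizers | This paper | $\Theta(\epsilon^{-4})$ |
| LiMuon-type methods with $o(d)$ bits | This paper | $\Omega(\epsilon^{-10/3})$ |

### Notation

We assume $m\le n$, set $r=m$ and $d=mn$, and identify $\mathbb R^{m\times n}$ with $\mathbb R^d$. The Frobenius, nuclear and operator norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{op}$. For a compact SVD $A=U\Sigma V^\top$ we write $\operatorname{polar}(A)=UV^\top$. The orthogonal projection onto a subspace $\mathcal E$ is $P_{\mathcal E}$. Constants $c,C$ are absolute, and $c_K,C_K$ depend only on $K$. They may change between lines.

## 2. Preliminaries

We study the problem
$$\min_{W\in\mathbb R^{m\times n}}F(W)=\mathbb E_\xi[f(W;\xi)]\tag{1}$$
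with the simultaneous queries of Arjevani et al. (2023) and access to gradients only.

**Definition 2.1.** In round $t$, a *$K$-point method* chooses $X_{t,1},\dots,X_{t,K}$ as measurable functions of its random seed and all earlier responses. It then receives $\nabla f(X_{t,i};\xi_t)$ for $i\le K$, where $\xi_t$ is a fresh sample. After $N$ rounds it outputs a point $\widehat W$. The *displacements* of round $t$ are the matrices $X_{t,i}-X_{t,1}$, and $V_t$ denotes their span.

**Definition 2.2.** The method has *width* $s$ if, for each seed and each $t$, there is a set $\mathcal U_t$ of unit matrices that does not depend on the responses, always contains the unit sphere of $V_t$, and satisfies
$$\mathbb E\sup_{U\in\mathcal U_t}|\langle G,U\rangle|\le\sqrt s,\qquad G\sim N(0,I_d).$$

Width restricts neither the location of the queries nor what the method remembers. Every method has width $d$.

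**Definition 2.3.** An *$S$-bit optimizer* keeps a weight matrix $W_t$ and a state $\theta_t\in\{0,1\}^S$ between rounds. It queries $W_t+D_{t,i}(\theta_t)$ for $i\le K$, where the maps $D_{t,i}$ may depend on the seed. The next weights and state are arbitrary functions of the current ones, the responses, $t$ and the seed.

The seed and the work space within a round are free. The displacements must be held in the state. Some such condition is necessary, since real weights could encode a second matrix in their digits.

**Lemma 2.4.** *An $S$-bit optimizer has width $3(K+S)$. A $K$-point method whose displacements have rank at most $\hat r$ has width $4K\hat rn$.*

*Proof.* In the first case, $V_t$ is one of at most $2^S$ subspaces of dimension below $K$. Gaussian concentration bounds the expected supremum by $\sqrt K+\sqrt{2S\ln2}$. In the second case, unit matrices in $V_t$ have nuclear norm at most $\sqrt{K\hat r}$, and $\mathbb E\|G\|_{op}\le2\sqrt n$. ∎

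LiMuon keeps its last full-rank step, so we treat it through a separate class.

**Definition 2.5.** A *LiMuon-type method with $S$ bits* sets $W_{-1}=W_0=0$, fixes a schedule $\beta_t\in[1/d,1]$, and iterates
$$Y_t=\nabla f(W_t;\xi_t)-(1-\beta_t)\nabla f(W_{t-1};\xi_t),\qquad W_{t+1}=W_t+D_t(Y_t,\theta_t).$$
Here $\theta_t\in\{0,1\}^S$ and the output are arbitrary functions of the history. The measurable maps $D_t$ may depend on the seed.

To recover low-rank LiMuon in finite precision, take $\beta_0=1$, let $\theta_t$ encode the compressed momentum $\hat M_{t-1}$, and put $D_t=-\eta_t\operatorname{polar}(Y_t+(1-\beta_t)\hat M_{t-1})$. Newton–Schulz steps are covered in the same way.

## 3. A Block Variance-Reduced Muon Optimizer

Algorithm 1 compresses the step and leaves the momentum intact. We partition the entries into $J$ blocks, and $P_j$ zeroes all entries outside block $j$. Under Option #2 the blocks are groups of rows.

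> **Algorithm 1** Block variance-reduced Muon
>
> 1. **Input:** $\eta>0$, $\beta\in(0,1)$, $N$, and $P_1,\dots,P_J$.
> 2. **Initialize:** $W_0=0$. Let $M_0$ average $\lceil1/\beta\rceil$ stochastic gradients at $W_0$.
> 3. **for** $t=0,\dots,N-1$ **do**
> 4. $\quad$ Draw $j$ uniformly from $\{1,\dots,J\}$.
> 5. $\quad$ $O_t=P_jM_t/\|M_t\|$ (**Option #1**, with $0/0=0$), or $O_t=\operatorname{polar}(P_jM_t)/\sqrt r$ (**Option #2**).
> 6. $\quad$ $W_{t+1}=W_t-\eta O_t$.
> 7. $\quad$ $M_{t+1}=\nabla f(W_{t+1};\xi_{t+1})+(1-\beta)\big(M_t-\nabla f(W_t;\xi_{t+1})\big)$.
> 8. **Output:** a uniformly random $\widehat W\in\{W_0,\dots,W_{N-1}\}$.

With groups of at most $\hat r$ rows, $J=\lceil r/\hat r\rceil$ and every displacement has rank at most $\hat r$. With blocks of at most $s$ entries, $J=\lceil d/s\rceil$ and the method has width $s$.

The momentum can live in the gradient accumulator, as the error buffer of LDAdam does. One saves $O_t$, accumulates $-\nabla f(W_t;\xi_{t+1})$, rescales, moves the weights in place, and accumulates the second gradient. Beyond the weights and the accumulator, only the $\hat rn$ entries of $O_t$ are stored.

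The algorithm combines known ingredients: STORM, normalized momentum (Cutkosky & Mehta, 2020) and random blocks (Nesterov, 2012). Its role here is to show that our lower bound is exact.

## 4. Complexity Analysis

This section states the upper and lower bounds. Their proofs are in the Appendix.

**Assumption 4.1 (Smoothness).** Every $\nabla f(\cdot;\xi)$ is $L$-Lipschitz in the Frobenius norm.

**Assumption 4.2 (Bounded Variance).** For all $W$, $\mathbb E\nabla f(W;\xi)=\nabla F(W)$ and $\mathbb E\|\nabla f(W;\xi)-\nabla F(W)\|^2\le\sigma^2$.

**Assumption 4.3 (Initial Gap).** $F(0)-\inf F\le\Delta$.

These are the basic assumptions of Huang et al. (2025). Our lower bounds hold in the regime
$$\epsilon\le c_K\min\{\sigma,\ \Delta L/\sigma\},\qquad d\ge Q^5,\qquad Q:=\Delta L\sigma^2/\epsilon^4,\tag{2}$$
for a sufficiently small $c_K$. They rule out even the target $\mathbb E\|\nabla F(\widehat W)\|_*\le\sqrt r\epsilon$, which is weaker than $\mathbb E\|\nabla F(\widehat W)\|\le\epsilon$.

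### 4.1 Upper Bound for Algorithm 1

**Theorem 4.4.** *Let Assumptions 4.1–4.3 hold and let $J\le\sigma^2/\epsilon^2$. Set*
$$\beta=\frac{\epsilon^2}{64\sigma^2},\qquad\eta=\frac{\sqrt J\beta\sigma}{L},\qquad N=\Big\lceil\frac{256\sqrt J\,\Delta L\sigma}{\epsilon^3}\Big\rceil.$$
*Then $\mathbb E\|\nabla F(\widehat W)\|\le\epsilon$ under Option #1, and $\mathbb E\|\nabla F(\widehat W)\|_*\le\sqrt r\epsilon$ under Option #2.*

### 4.2 Lower Bound for Methods with Compressed Displacements

**Theorem 4.5.** *Fix $K$ and assume (2). Suppose a $K$-point method of width $s$ uses*
$$N\le c_K\,\frac{\Delta L\sigma}{\epsilon^3}\,\min\Big\{\sqrt{\frac ds},\ \frac\sigma\epsilon\Big\}$$
*samples. Then $\mathbb E\|\nabla F(\widehat W)\|_*>\sqrt r\epsilon$ on some problem satisfying Assumptions 4.1–4.3.*

**Corollary 4.6.** *Fix $K\ge2$ and assume (2). The following holds for both stationarity targets.*

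*(a) For integers $1\le s\le d$, methods of width $s$ have minimax sample complexity*
$$\Theta\Big(\frac{\Delta L\sigma}{\epsilon^3}\min\Big\{\sqrt{\frac ds},\frac\sigma\epsilon\Big\}\Big).$$

*(b) For displacements of rank at most $\hat r$, where $1\le\hat r\le r$, the same formula holds with $r/\hat r$ in place of $d/s$.*

*(c) If $S\le d\epsilon^2/\sigma^2$, then $S$-bit optimizers have minimax sample complexity $\Theta(\Delta L\sigma^2/\epsilon^4)$.*

*Proof.* Lemma 2.4 and Theorem 4.5 give the lower bounds. For the upper bounds in (a) and (b), apply Theorem 4.4 when $J\le\sigma^2/\epsilon^2$. Its initial batch is of lower order by (2). In all other cases use SGD, which needs $O(\Delta L\sigma^2/\epsilon^4)$ samples (Ghadimi & Lan, 2013) and no state. ∎

**Remark 4.7.** If $S=o(d)$, then (c) applies for each fixed small $\epsilon$ once $d$ is large. Sublinear state thus gives no dimension-free improvement over SGD beyond a constant. By (b), the full rate $O(\Delta L\sigma/\epsilon^3)$ requires displacements of rank $\Omega(r)$.

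**Remark 4.8.** The hard function is a randomly rotated chain, following Woodworth & Srebro (2016) and Carmon et al. (2020). Zhang & Lin (2026) also mask a chain with Gaussian noise. Our construction must in addition resist differences of gradients on one sample.

Our smooth noise leaks a little of the next direction in every sample. The chain therefore advances only when a query has constant correlation with a hidden *key*. This test involves a norm, and an arbitrary displacement can probe a norm. We therefore let the test reveal only a *relay*. The relay reveals the next key through a function of two hidden linear forms. A displacement of width $s$ has correlation about $\sqrt{d/s}$ with these forms, which produces the factor in the theorem.

### 4.3 Lower Bound for LiMuon-Type Methods

**Theorem 4.9.** *Assume (2) with $K=2$. Suppose a LiMuon-type method with $S$ bits uses*
$$N\le c\,\frac{\Delta L\sigma}{\epsilon^3}\,\min\Big\{\sqrt{\frac dS},\ \sqrt{\frac\sigma\epsilon},\ \frac{\sigma}{(\epsilon\Delta L)^{1/3}}\Big\}$$
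*samples. Then $\mathbb E\|\nabla F(\widehat W)\|_*>\sqrt r\epsilon$ on some problem satisfying Assumptions 4.1–4.3.*

**Remark 4.10.** For fixed $\Delta,L,\sigma$ and $S=o(d)$, this gives $\Omega(\epsilon^{-10/3})$. The bounds of Huang et al. (2025) give a dimension-free $O(\epsilon^{-3})$ for the same target. Their condition on the compression error is therefore essential.

## 5. Conclusion

We determined the exact cost of compressing the displacements of a variance-reduced method. It is the square root of the compression ratio, until the complexity reaches that of SGD.

The lower bounds need dimension polynomial in $1/\epsilon$ and a fixed number of simultaneous queries per fresh sample. They do not cover revisiting a sample. Algorithm 1 uses a persistent gradient accumulator, so we do not show that the bound for $S$-bit optimizers is tight when $d\epsilon^2/\sigma^2\ll S\ll d$. We also do not claim that the exponent $10/3$ is tight.

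## Appendix A. Analysis of Algorithm 1

*Proof of Theorem 4.4.* Under Option #1, let $\|A\|_\circ=\|A\|$ and $\bar O_t=M_t/\|M_t\|$. Under Option #2, let $\|A\|_\circ=\|A\|_*/\sqrt r$ and $\bar O_t=\sum_j\operatorname{polar}(P_jM_t)/\sqrt r$. In both cases,
$$O_t=P_j\bar O_t,\qquad\|\bar O_t\|\le1,\qquad\langle M_t,\bar O_t\rangle\ge\|M_t\|_\circ,\qquad\|\cdot\|_\circ\le\|\cdot\|.$$
Put $e_t=M_t-\nabla F(W_t)$. Averaging over $j$ gives
$$\mathbb E_j\|O_t\|^2\le\frac1J,\qquad\mathbb E_j\langle\nabla F(W_t),O_t\rangle\ge\frac{\|\nabla F(W_t)\|_\circ-2\|e_t\|}{J}.$$

The difference $e_{t+1}-(1-\beta)e_t$ has conditional mean zero. It is $\beta$ times a centered stochastic gradient plus $1-\beta$ times a centered gradient difference. Hence
$$\mathbb E\|e_{t+1}\|^2\le(1-\beta)\mathbb E\|e_t\|^2+2\beta^2\sigma^2+\frac{2L^2\eta^2}J=(1-\beta)\mathbb E\|e_t\|^2+4\beta^2\sigma^2.$$
Since $\mathbb E\|e_0\|^2\le\beta\sigma^2$, induction gives $\mathbb E\|e_t\|^2\le4\beta\sigma^2=\epsilon^2/16$. By smoothness,
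$$\mathbb EF(W_{t+1})\le\mathbb EF(W_t)-\frac\eta J\Big(\mathbb E\|\nabla F(W_t)\|_\circ-\frac\epsilon2\Big)+\frac{L\eta^2}{2J}.$$
Summing over $t$ yields
$$\mathbb E\|\nabla F(\widehat W)\|_\circ\le\frac{J\Delta}{\eta N}+\frac\epsilon2+\frac{L\eta}2\le\frac\epsilon4+\frac\epsilon2+\frac\epsilon{128}<\epsilon.\qquad∎$$

## Appendix B. Analysis of Methods with Compressed Displacements

An event is called *negligible* if its probability is at most $C_Kd^{C_K}e^{-cd}$.

### B.1 Useful Lemmas

Besides Gaussian concentration, we use four published facts.

**(F1)** (Nazarov, 1993.) Let $p(t)=\sum_{j\le K}\lambda_je^{\mathrm i\vartheta_jt}$ with $\lambda_j\in\mathbb C$ and $\vartheta_j\in\mathbb R$. For an interval $I$ and $E\subset I$ of positive measure, $\sup_I|p|\le(C|I|/|E|)^{K-1}\sup_E|p|$.

**(F2)** (Davidson & Szarek, 2001.) The singular values of a standard Gaussian $a\times b$ matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.

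**(F3)** (Vapnik & Chervonenkis, 1971.) For $d$ i.i.d. points and a class of sets of VC dimension $O(K)$, all empirical frequencies are within $1/4$ of their means outside a negligible event.

**(F4)** (Figiel et al., 1977.) If a norm on $\mathbb R^d$ has mean $M$ and maximum $b$ on the unit sphere, it is at least $(M/2)\|\cdot\|$ on some subspace of dimension at least $cd(M/b)^2$.

For the nuclear norm, $b=\sqrt r$. Also $\|G\|^2\le\|G\|_*\|G\|_{op}$, so Cauchy–Schwarz gives
$$M=\frac{\mathbb E\|G\|_*}{\mathbb E\|G\|}\ge\frac{\mathbb E\|G\|}{\mathbb E\|G\|_{op}}\ge c\sqrt r.$$
We may thus fix orthogonal subspaces $\mathcal X,\mathcal Z$ of a common dimension $d_0\ge c_0d$, with $c_0\in(0,1)$ absolute, such that
$$\|A\|_*\ge c_0\sqrt r\|A\|\qquad\text{for all }A\in\mathcal X\oplus\mathcal Z.\tag{3}$$

The next lemma shows that a linear combination of queries cannot cancel a random wave without also cancelling every smooth signal.

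**Lemma B.1.** *Let $x_1,\dots,x_K$ lie in a Euclidean space $V$ of dimension at most $K$. Let $\psi:V\to\mathbb R$ be smooth, with derivatives of orders $0,\dots,K^2+1$ bounded by $1$. Let $\omega$ be standard Gaussian in $V$, and let $\varphi$ be independent and uniform on $[0,2\pi]$. For every $\lambda\in\mathbb R^K$,*
$$\mathbb P\Big(\Big|\sum_i\lambda_i\cos(\langle\omega,x_i\rangle+\varphi)\Big|\ge c_K\Big|\sum_i\lambda_i\psi(x_i)\Big|\Big)\ge\frac12.$$

*Proof.* The case $V=\{0\}$ is immediate. Otherwise let $p(\omega)=\sum_i\lambda_ie^{\mathrm i\langle\omega,x_i\rangle}$. Choose $q$ with $\mathbb P(|p|\le q)\ge1/4$ and $\mathbb P(|p|\ge q)\ge3/4$. The set
$$A=\{\omega:\ \|\omega\|\le3\sqrt K,\ |p(\omega)|\le q\}$$
has Gaussian measure at least $1/4-1/9$, and hence volume at least $1/8$.

Fix $\omega^*$ and put $\varrho=\|\omega^*\|+3\sqrt K$. By polar coordinates around $\omega^*$, some segment of length $\varrho$ starting at $\omega^*$ meets $A$ in length at least $c_K\varrho^{1-K}$. Applying (F1) on that segment gives
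$$|p(\omega^*)|\le C_Kq\,(1+\|\omega^*\|)^{K^2-K}.$$

Let $\phi$ be a fixed smooth bump supported in the unit ball, with $\phi(0)=1$. Define
$$\tilde\psi(x)=\psi(x)\Big(1-\prod_i\big(1-\phi(x-x_i)\big)\Big).$$
Then $\tilde\psi(x_i)=\psi(x_i)$, and the derivatives of $\tilde\psi$ up to order $K^2+1$ have $L^1$ norm at most $C_K$. Hence $\tilde\psi(x)=\int e^{\mathrm i\langle\omega,x\rangle}\hat\psi(\omega)\,d\omega$ with $|\hat\psi(\omega)|\le C_K(1+\|\omega\|)^{-K^2-1}$. Therefore
$$\Big|\sum_i\lambda_i\psi(x_i)\Big|=\Big|\int p\,\hat\psi\Big|\le C_Kq\int_V(1+\|\omega\|)^{-K-1}d\omega\le C_Kq.$$
The cosine sum equals $\operatorname{Re}(e^{\mathrm i\varphi}p(\omega))$. Its modulus is at least $q/2$ with probability at least $\frac34\cdot\frac23=\frac12$. ∎

### B.2 The Hard Function

Let the *keys* $b_1,\dots,b_T$ be orthonormal in $\mathcal X$, and the *relays* $a_1,\dots,a_T$ orthonormal in $\mathcal Z$. For a point $W$, write
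$$x=P_{\mathcal X}W,\quad z=P_{\mathcal Z}W,\quad y_j=\langle b_j,W\rangle,\quad u_j=\langle a_j,W\rangle,\quad\rho_k=1+\|x\|^2-\sum_{j\le k}y_j^2.$$
We use the following functions.

- $\Psi(t)=\operatorname{sign}(t)e^{-1/(|t|-1)}$ for $|t|>1$, and $\Psi(t)=0$ otherwise. It satisfies $\Psi'\ge|\Psi|$ on $[-2,2]$, and $|\Psi|\ge1/e$ elsewhere.
- $\chi_1$ is smooth with values in $[0,1]$. It is $0$ on $(-\infty,0.02]$ and $1$ on $[0.04,\infty)$.
- $\chi_2$ is smooth with values in $[0,1]$. It is $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$.
- $h$ is the Huber function, with $h(0)=0$ and $\nabla h(x)=x\min\{1,B/\|x\|\}$.

Set $\Gamma_0=1$ and $\Gamma_j=\chi_1(y_j^2/\rho_j)$ for $j\ge1$. For $k\le T$ define
$$H_k=\sum_{j=1}^k\Big[\mu\,\Gamma_{j-1}\tanh u_j+\Psi(u_j)(2+\tanh y_j)\Big],$$
$$\Phi_k=h(x)+\frac{h(\nu z)}\nu-\chi_2\Big(\frac{\|z\|^2}{R^2}\Big)H_k.$$
Here $\mu$ is a small absolute constant, $\delta=\mu/50$ and $\nu=\delta/\sqrt T$. We take $B=C_0\sqrt T$ with $C_0$ a large absolute constant, and any $R\ge B/\nu$. In particular $R\ge T$.

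Call $W$ *$k$-safe* if
$$y_j^2\le\frac{\rho_{j-1}-1}{100}\quad\text{for all }j\ge k,\qquad|u_j|\le\frac{\|z\|}{3R}\quad\text{for all }j>k.\tag{4}$$

**Lemma B.2.** *The constants can be chosen so that the following hold.*

*(a) $\Phi_T(0)-\inf\Phi_T\le4T$. Each $\nabla\Phi_k$ is $C$-Lipschitz and has norm at most $3B$.*

*(b) If $W$ is $k$-safe, then $\nabla\Phi_T(W)=\nabla\Phi_k(W)$.*

*(c) If $W$ is $k$-safe for some $k<T$, then $\|\nabla\Phi_T(W)\|>\delta$.*

*Proof.* (a) We have $\Phi_T(0)=0$, $h\ge0$ and $|H_k|\le4T$, which gives the gap.

The derivatives of $\Gamma_j$ vanish unless $y_j^2/\rho_j\in[0.02,0.04]$. Call such an index active. Since $\rho_j\ge1$, $\|\nabla\rho_j\|\le2\sqrt{\rho_j}$ and $\|\nabla^2\rho_j\|_{op}\le2$, an active index satisfies
$$\|\nabla\Gamma_j\|+\|\nabla^2\Gamma_j\|_{op}\le C\rho_j^{-1/2}.$$
The sequence $\rho_j$ is nonincreasing, and $\rho_{j-1}=\rho_j+y_j^2\ge1.02\rho_j$ at each active index. Summing a geometric series gives
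$$\sum_j\big(\|\nabla\Gamma_j\|+\|\nabla^2\Gamma_j\|_{op}\big)\le C.\tag{5}$$
The derivatives of $H_k$ that do not fall on a $\Gamma_j$ are bounded and act on the mutually orthogonal planes $\operatorname{span}(a_j,b_j)$. Thus $\|\nabla H_k\|\le C\sqrt T$ and $\|\nabla^2H_k\|_{op}\le C$.

The factor $\chi_2(\|z\|^2/R^2)$ has gradient $O(1/R)$ and Hessian $O(1/R^2)$. As $R\ge T$, the product $\chi_2H_k$ obeys bounds of the same order as $H_k$. Choose $C_0$ so that $\|\nabla(\chi_2H_k)\|\le B-1$. Both Huber terms have $1$-Lipschitz gradients of norm at most $B$, and (a) follows.

(b) If $\|z\|>2R$, then $\chi_2$ vanishes near $W$. Otherwise $|u_j|\le2/3$ for $j>k$, and $\rho_j\ge1+99y_j^2$ for $j\ge k$. All summands of $H_T$ with index above $k$ then vanish near $W$.

(c) Suppose $\|\nabla\Phi_T(W)\|\le\delta$. The two Huber gradients are orthogonal, so each has norm at most $B-1+\delta<B$. They therefore equal $x$ and $\nu z$, and $\|z\|<B/\nu\le R$. So $\chi_2=1$ near $W$, and safety gives $|u_T|\le1/3$.

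Let $i<T$ be the largest index with $|u_i|>2$, or $i=0$ if there is none. Differentiating along $a_j$ gives
$$\mu\Gamma_{j-1}\operatorname{sech}^2u_j+\Psi'(u_j)(2+\tanh y_j)=\nu u_j-\langle a_j,\nabla\Phi_T\rangle.$$
Over $j>i$, the right-hand sides have Euclidean norm at most $2\nu\sqrt T+\delta=3\delta$. Both terms on the left are nonnegative. Hence
$$\sum_{j>i}\Psi(u_j)^2\le9\delta^2,\qquad\mu\Gamma_i\operatorname{sech}^2(2)\le3\delta=0.06\mu.\tag{6}$$
Since $\operatorname{sech}^2(2)>0.07$, we get $\Gamma_i<1$. In particular $i\ge1$.

Differentiating along $\mathcal X$ and using (5) gives
$$x=\sum_j\Psi(u_j)\operatorname{sech}^2(y_j)\,b_j+w,\qquad\|w\|\le\delta+C\mu\le0.01,$$
where the last step fixes $\mu$. By (6), $\rho_i\le1+(3\delta+0.01)^2\le2$. Moreover $|y_i|\ge\operatorname{sech}^2(y_i)/e-0.01$. This forces $|y_i|\ge0.3$, because $\operatorname{sech}^2(0.3)/e>0.33$. Then $y_i^2/\rho_i\ge0.045$ and $\Gamma_i=1$, a contradiction. ∎

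### B.3 The Noise and the Scaling

A sample $\xi$ consists of independent standard Gaussians $\omega_0,\dots,\omega_d\in\mathbb R^d$ and independent uniform phases $\varphi_1,\dots,\varphi_d$. Put
$$\mathcal N_\xi(W)=\frac{\langle\omega_0,W\rangle}{\sqrt d}+\frac1d\sum_{j=1}^d\sin(\langle\omega_j,W\rangle+\varphi_j).$$
Call $\xi$ *regular* if $\|[\omega_1,\dots,\omega_d]\|_{op}\le3\sqrt d$. By (F2), irregularity is negligible. For regular $\xi$ we have $\|\nabla^2\mathcal N_\xi\|_{op}\le9$ everywhere. Also $\mathbb E\|\nabla\mathcal N_\xi(W)\|^2=3/2$, and $\nabla\mathcal N_\xi(W)$ has mean zero given $\omega_1,\dots,\omega_d$.

Given $\alpha\in[\epsilon/\sigma,1]$, set
$$g=\frac{2\epsilon}{c_0\delta},\quad\Lambda=\frac{9\sigma}L,\quad\ell=C_1\alpha\Lambda,\quad T=\Big\lfloor\frac\Delta{4g\ell}\Big\rfloor,\quad R=\max\Big\{\frac B\nu,\frac1\alpha\Big\}.$$
Let $F_k(W)=g\ell\,\Phi_k(W/\ell)$ and $F=F_T$. The sample loss is
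$$f(W;\xi)=F(W)+\mathbf 1\{\xi\text{ regular}\}\,\frac{\sigma\Lambda}2\,\mathcal N_\xi(W/\Lambda).\tag{7}$$

The gradient of $F_k$ is $(Cg/\ell)$-Lipschitz. Since $\alpha\ge\epsilon/\sigma$, this constant is at most $L/2$ for a large absolute $C_1\ge1$. The noise term is $(L/2)$-smooth, and its gradient has mean zero and variance at most $3\sigma^2/8$. The initial gap is at most $4Tg\ell\le\Delta$. So (7) satisfies Assumptions 4.1–4.3.

By (2), $T\ge2$ and $T=\Theta(\Delta L/(\alpha\epsilon\sigma))$. Both $T$ and $R$ are at most $CQ$.

### B.4 Each Key Costs $\Omega(\sigma^2/\epsilon^2)$ Samples

Draw the keys and the relays as independent uniformly random frames. Let $\iota=C_K\epsilon/\sigma$, with $C_K\ge1$ determined by (8) below, and let $\tau=\lfloor1/(1700\iota^2)\rfloor$. By (2), $\iota\le1/2$ and $\tau\ge c_K\sigma^2/\epsilon^2$.

The *staged run* of a method divides the rounds into consecutive stages of length $\tau$. In stage $k$, a query $X$ receives
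$$\nabla F_k(X)+\frac\sigma2(\nabla\mathcal N_\xi)(X/\Lambda).$$
We treat the output as one more round, in which all queries equal $\widehat W$. Round $t$ is *blind* if $|\langle v,D\rangle|\le\alpha\|D\|$ for all $D\in V_t$ and every key or relay $v$.

**Lemma B.3.** *Let $N\le c_K\Delta L\sigma/(\alpha\epsilon^3)$. Suppose that, with probability at least $3/4$, all rounds of the staged run are blind. Then $\mathbb E\|\nabla F(\widehat W)\|_*>\sqrt r\epsilon$ on some problem (7).*

*Proof.* The bound on $N$ ensures $N+1\le(T-1)\tau\le CQ$, so only stages $k<T$ occur. We show that blindness makes $X/\ell$ a $k$-safe point for every query $X$ of stage $k$, apart from events of small total probability.

**Step 1: future directions.** A query of stage $k$ depends only on the seed, the samples, $a_{\le k}$ and $b_{\le k}$. Let $j>k$. Given that query and $b_{<j}$, the key $b_j$ is uniform on the unit sphere of $\mathcal X\ominus\operatorname{span}(b_{<j})$. So the conditional mean of $y_j^2$ is $(\rho_{j-1}-1)/(d_0-j+1)$. Likewise, that of $u_j^2$ is at most $\|z\|^2/(d_0-j+1)$. By Markov's inequality, the conditions in (4) with $j>k$ hold for all queries, except with probability
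$$C_K(N+1)TR^2/d\le C_KQ^4/d.$$

**Step 2: revealing the current key.** Fix a stage $k$ and write $b=b_k$. Condition on the seed, all relays, $b_{<k}$ and the earlier stages. We reveal information that includes everything the method sees. Throughout, we maintain a known subspace $\mathcal E$ and a decomposition $b=b^\circ+b^\perp$. The part $b^\circ\perp\mathcal E$ is known, and $b^\perp$ is conditionally uniform on a centered sphere in $\mathcal E$. Initially $\mathcal E=\mathcal X\ominus\operatorname{span}(b_{<k})$ and $b^\circ=0$.

Consider a round with queries $X_1,\dots,X_K$. First reveal the projection of $b^\perp$ on $\operatorname{span}\{P_{\mathcal E}X_i\}$. Add it to $b^\circ$ and remove that span from $\mathcal E$. The invariant persists. Now $\mathcal E\perp X_i$, and every $\langle b,X_i\rangle$ is known.

The key $b$ enters $\Phi_k$ only through the term $\Psi(u_k)\tanh y_k$. Hence $\nabla F_k(X_i)$ is a known vector plus $g\psi_ib^\perp$, where
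$$\psi_i=\psi(X_i/\ell),\qquad\psi(W)=-\chi_2(\|z\|^2/R^2)\,\Psi(u_k)\operatorname{sech}^2y_k.$$
The numbers $\psi_i$ are known.

Next reveal all phases $\varphi_j$ and all $P_{\mathcal E^\perp}\omega_j$ of the fresh sample. They are independent of $b^\perp$, and they determine $c_{ij}=\cos(\langle\omega_j,X_i\rangle/\Lambda+\varphi_j)$. The only unknown part of response $i$ is now
$$Y_i=g\psi_ib^\perp+Z_i,\qquad Z_i=\frac\sigma2\Big(\frac{P_{\mathcal E}\omega_0}{\sqrt d}+\frac1d\sum_{j=1}^dc_{ij}P_{\mathcal E}\omega_j\Big).$$
The vectors $P_{\mathcal E}\omega_j$ are independent standard Gaussians in $\mathcal E$, independent of $b^\perp$. So the conditional law of $(b^\perp,Y_1,\dots,Y_K)$ is invariant under orthogonal maps of $\mathcal E$.

Finally reveal the $Y_i$ and the projection of $b^\perp$ on their span. Add this projection to $b^\circ$ and remove the span from $\mathcal E$. The remainder of $b^\perp$ has known norm, and its conditional law is invariant under the orthogonal maps that fix the span pointwise. The invariant therefore persists.

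Each round removes at most $2K$ dimensions, so $\dim\mathcal E\ge d_0/2$ throughout. All increments of $b^\circ$ are mutually orthogonal.

**Step 3: the noise dominates in a blind round.** Blindness with respect to $a_k$ and $b$ is determined before the sample is revealed. Suppose it holds, and consider the function $v\mapsto\psi((X_1+\Lambda v)/\ell)$ on $V_t$. Along a unit vector of $V_t$, the coordinates $u_k$ and $y_k$ change at rate at most $\alpha\Lambda/\ell\le1$. The vector $z/R$ changes at rate at most $\Lambda/(\ell R)\le1$. Hence the derivatives of this function up to order $K^2+1$ are bounded by $C_K$.

Apply Lemma B.1 with $x_i=(X_i-X_1)/\Lambda$. The shifted phase $\varphi_j+\langle\omega_j,X_1\rangle/\Lambda$ is uniform modulo $2\pi$ and independent of $\omega_j$. So for each $\lambda$ and $j$, with probability at least $1/2$,
$$\Big|\sum_i\lambda_ic_{ij}\Big|\ge c_K\Big|\sum_i\lambda_i\psi_i\Big|.$$
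Complements of slabs in $\mathbb R^K$ have VC dimension $O(K)$. By (F3), outside a negligible event, every $\lambda$ satisfies this inequality for at least $d/4$ indices $j$.

Write $Z\lambda=\sum_i\lambda_iZ_i$, and define $Y\lambda$ in the same way. The coefficient vector of $Z\lambda$ with respect to the $P_{\mathcal E}\omega_j$ then has norm at least $c_K\sigma d^{-1/2}|\sum_i\lambda_i\psi_i|$. These coefficient vectors lie in a known space of dimension at most $K$. By (F2), outside a negligible event, the matrix $[P_{\mathcal E}\omega_j]_j$ has least singular value at least $c\sqrt d$ on that space. Since $g=O(\epsilon)$, we obtain
$$g\Big|\sum_i\lambda_i\psi_i\Big|\le\iota\,\|Z\lambda\|\qquad\text{for all }\lambda\in\mathbb R^K.\tag{8}$$

**Step 4: growth of the known part.** The first increment of the round, and the projection of $b^\perp$ on $\operatorname{span}\{Z_i\}$, each have expected squared norm at most $2K/d_0$. Both have norm at most $\iota$, except with probability $C_KQ/d$. In that case (8) gives
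$$|\langle b^\perp,Y\lambda\rangle|\le2\iota\|Z\lambda\|,\qquad\|Y\lambda\|\ge(1-\iota)\|Z\lambda\|.$$
So the second increment has norm at most $4\iota$, and $\|b^\circ\|^2$ grows by at most $17\iota^2$ in the round. Thus $\|b^\circ\|^2\le17\iota^2\tau\le1/100$ during the whole stage.

Each query satisfies $\langle b,X_i\rangle=\langle b^\circ,X_i\rangle$, and $b^\circ$ lies in $\mathcal X\ominus\operatorname{span}(b_{<k})$. By Cauchy–Schwarz, $y_k^2\le(\rho_{k-1}-1)/100$. This is the remaining condition in (4).

**Step 5: conclusion.** The exceptional events have total probability at most $C_KQ^4/d$, which is below $1/8$ by (2). So with probability at least $1/2$, all queries of the staged run are safe and all samples are regular.

Couple the true run on (7) to the staged run, using the same seed, frames and samples. On this event the two runs coincide, by Lemma B.2(b) and induction over the rounds. Lemma B.2(c) and (3) then give
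$$\|\nabla F(\widehat W)\|_*>c_0\sqrt r\,g\delta=2\sqrt r\epsilon.$$
Averaging over the frames yields the required problem. ∎

### B.5 Proof of Theorem 4.5

Take
$$\alpha=\min\Big\{1,\ \frac2{\sqrt{c_0}}\Big(\sqrt{\frac sd}+\frac\epsilon\sigma\Big)\Big\}.$$
If $\alpha=1$, every round is blind. Otherwise fix the seed and $t$. Each key or relay has the law of $PG/\|PG\|$, where $P$ is $P_{\mathcal X}$ or $P_{\mathcal Z}$.

By Jensen's inequality, $\mathbb E\sup_{U\in\mathcal U_t}|\langle PG,U\rangle|\le\sqrt s$. The supremum is $1$-Lipschitz in $G$, so it exceeds $\sqrt s+\sqrt d\,\epsilon/\sigma$ with probability at most $\exp(-d\epsilon^2/(2\sigma^2))$. Also $\|PG\|\ge\sqrt{d_0}/2$ outside a negligible event.

By (2), $d\epsilon^2/\sigma^2\ge Q^4$. A union bound over $2T$ vectors and at most $CQ$ rounds shows that all rounds are blind with probability at least $3/4$. Lemma B.3 completes the proof. ∎

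## Appendix C. Analysis of LiMuon-Type Methods

*Proof of Theorem 4.9.* For a large absolute constant $A\ge1$, take
$$\alpha=\min\Big\{1,\ A\max\Big\{\sqrt{\frac Sd},\ \sqrt{\frac\epsilon\sigma},\ \frac{(\epsilon\Delta L)^{1/3}}\sigma\Big\}\Big\}.$$
By Lemma B.3 it suffices to prove blindness in the staged run, and we may assume $\alpha<1$. Round $0$ has no displacement. We show that $Y_t$ is too noisy to align the next displacement with a key or relay. The constants below do not depend on $A$.

**Step 1: the signal.** Lemma B.2(a) and the choice of $\alpha$ give
$$\|\nabla F_k\|\le C\epsilon\sqrt T\le C\sqrt{\frac{\epsilon\Delta L}{\alpha\sigma}}\le\frac{C\alpha\sigma}A,\qquad\operatorname{Lip}(\nabla F_k)\le\frac{C\epsilon L}{\alpha\sigma}\le\frac{C\alpha L}A.$$
Condition on the frames, the seed and all rounds before $t$. Write $\beta=\beta_t$, $D=W_t-W_{t-1}$ and $\kappa=\beta+\min\{1,\|D\|/\Lambda\}$. The contribution of $F_k$ to $\tilde Y=2Y_t/\sigma$ has norm at most $C\alpha\kappa/A$.

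**Step 2: the noise.** The rest of $\tilde Y$ is
$$\frac{\beta\omega_0}{\sqrt d}+\frac1d\sum_{j=1}^dq_j\omega_j,\qquad q_j=\cos(\varphi_j'+\vartheta_j)-(1-\beta)\cos\varphi_j'.$$
Here $\vartheta_j=\langle\omega_j,D\rangle/\Lambda$, and the $\varphi_j'$ are uniform and independent of the $\omega_j$.

Let $e$ be the unit vector along $D$, or any unit vector if $D=0$. Condition further on $\varphi_j'$ and $\langle\omega_j,e\rangle$ for $j\ge1$. Then $\tilde Y$ is Gaussian. Its variance is $\beta^2/d$ along $e$, and in every orthogonal direction it is
$$v^2=\frac{\beta^2}d+\frac1{d^2}\sum_jq_j^2\in[d^{-3},\,5/d].$$
Its mean $\bar y$ is the signal plus $\zeta e$, where $\zeta=d^{-1}\sum_jq_j\langle\omega_j,e\rangle$.

Given $\vartheta_j$, the variable $q_j$ is $|e^{\mathrm i\vartheta_j}-1+\beta|$ times the cosine of a uniform angle. This modulus is at least $|\sin\vartheta_j|$. So $|q_j|\ge c\min\{1,\|D\|/\Lambda\}$ with probability at least $1/3$. By Hoeffding's inequality, $dv^2\ge c\kappa^2$ outside a negligible event.

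We also have $|q_j|\le2\kappa(1+|\langle\omega_j,e\rangle|)$, and the summands of $\zeta$ are independent and centered. Thus $\mathbb E\zeta^2\le C\kappa^2/d$. So $|\zeta|\le\alpha\kappa/A$, except with probability $CA^2/(\alpha^2d)\le CQ/d$. Outside these exceptional events,
$$\|\bar y\|^2/v^2\le C\alpha^2d/A^2.\tag{9}$$

**Step 3: change of measure.** Let $\mathcal B$ be the set of $y$ for which some state $\theta$ and some key or relay $w$ satisfy
$$|\langle w,D_t(\sigma y/2,\theta)\rangle|>\alpha\|D_t(\sigma y/2,\theta)\|.$$
Round $t+1$ is blind unless $\tilde Y\in\mathcal B$. For fixed $y$ and seed, the spherical cap bound gives
$$\mathbb P_{\rm frames}(y\in\mathcal B)\le2^S\cdot4T\,e^{-\alpha^2d_0/2}.\tag{10}$$

Fix a geometric grid of $O(d\log d)$ numbers that contains, for each possible $v$, some $\bar v\in[v,(1+1/d)v]$. The conditional density of $\tilde Y$ is at most
$$\frac{\bar v\sqrt d}\beta\Big(\frac{\bar v}v\Big)^{d-1}\le Cd$$
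times the density of $N(\bar y,\bar v^2I)$. By Cauchy–Schwarz,
$$N(\bar y,\bar v^2I)(\mathcal B)\le\exp\Big(\frac{\|\bar y\|^2}{2\bar v^2}\Big)\,\Pi^{1/2},\qquad\Pi:=\sum_{v'\in\text{grid}}N(0,v'^2I)(\mathcal B).$$
The measures in $\Pi$ do not depend on the frames, so (10) bounds $\mathbb E\Pi$. Recall that $S\le\alpha^2d/A^2$. By Jensen's inequality, the probability that (9) holds and $\tilde Y\in\mathcal B$ is at most
$$d^C\exp\Big(\frac{C\alpha^2d}{A^2}-\frac{\alpha^2d_0}4\Big)\le d^C\exp\Big(-\frac{\alpha^2d_0}8\Big),$$
once $A$ is large enough.

Finally, $\alpha^2d\ge d\epsilon/\sigma\ge d^{9/10}$. Summing over at most $CQ$ rounds, blindness fails with probability at most $CQ^2/d<1/4$. Lemma B.3 completes the proof. ∎
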